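# THE SHARP NUMBER OF SENSING MATRICES FOR THE RANK CONSTRAINED QUADRATIC INVERSE PROBLEM AND AN ALGORITHM THAT ATTAINS IT

Claude

*Autonomous unpublished manuscript*

Recovering an $m\times n$ matrix $X$ of rank $r$ from the matrices $X^TA_iX$ is a nonconvex problem for which factorized penalty methods are only guaranteed to approach critical points. We determine how many sensing matrices are needed to solve it globally when one of them is the identity and $l$ are Gaussian. First, we observe that recovery is impossible if $l+1<2m/(r+1)$. Second, we prove that the linearized problem is well conditioned just above this bound, although the restricted isometry property fails. Third, we give a polynomial-time algorithm that recovers $X$ whenever $l\ge(2+\varepsilon)m/(r+1)$ and $l$ exceeds a constant. The result holds for every rank and every condition number. Finally, we deduce that a bounded number of sensing matrices suffices when the rank is proportional to $m$.

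**Keywords:** low rank, quadratic inverse problem, nonconvex optimization, sharp threshold, message passing.

## 1. Introduction

Systems of quadratic equations arise in phase retrieval, distance geometry and power system estimation. Zhang *et al.* (2025) considered a version in which each measurement is itself a matrix. Given symmetric $A_i\in\mathbb R^{m\times m}$ and $B_i=X_*^TA_iX_*$, one seeks $X_*\in\mathbb R^{m\times n}$ by solving

$$\min_X\ f(X)=\frac14\sum_i\|X^TA_iX-B_i\|_F^2\quad\text{subject to}\quad\operatorname{rank}(X)\le r.\tag{1}$$

They replaced (1) by the factorized penalty model

$$\min_{U,V}\ f(UV^T)+\mu\sum_{j=r+1}^d\big[g_1(\|U_{:,j}\|_2)+g_2(\|V_{:,j}\|_2)\big]\tag{2}$$

and applied the Bregman proximal gradient method of Bolte *et al.* (2018). Their convergence statements concern critical points, and all the relative errors they report for this problem exceed one. This leaves open when the data determine $X_*$ and when $X_*$ can be computed efficiently.

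The vector case $n=r=1$ is well studied. Almost every vector is determined up to sign by $m+1$ generic measurements (Huang *et al.*, 2021). For full-rank Gaussian matrices, gradient methods with a spectral start succeed with $Cm$ measurements, where $C$ is a large constant (Tu *et al.*, 2016; Huang *et al.*, 2020). In Gaussian sensing of matrices of small rank, convex relaxation needs about three times the number of degrees of freedom (Amelunxen *et al.*, 2014). Romanov and Gavish (2018) found numerically that approximate message passing (Donoho *et al.*, 2009) nearly removes this factor. Zhu (2024) gave a heuristic analysis of message passing for scalar quadratic equations.

Applied column by column, these methods need at least $m$ sensing matrices. However, each $B_i$ contains $r(r+1)/2$ equations for essentially $mr$ unknowns, so counting suggests that $2m/(r+1)$ matrices could suffice. We know of no earlier guarantee in which their number decreases like $m/r$, even with an unspecified constant.

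There are two obstacles. The equations in one $B_i$ share a single random matrix, and Theorem 2 shows that this destroys the restricted isometry property. Also, for growing $r$, an estimate with a small relative error may have entirely wrong columns, so it does not provide a starting point for the usual local analysis.

This paper makes the following contributions:

(i) We prove that $2m/(r+1)$ is the asymptotic threshold for recovery and that a polynomial-time algorithm attains it (Theorems 1 and 2). There is no logarithmic loss, and the threshold is sharp for all $r=o(m)$.

(ii) We prove a dimension-free lower bound for the Jacobian at this threshold (Theorem 3). General matrix concentration inequalities (Bandeira *et al.*, 2023) carry logarithmic factors that would exclude a bounded number of sensing matrices.

(iii) We analyze a message passing iteration with matrix-valued residuals (Theorem 4). We then use held-out columns to turn its average accuracy into spectral norm accuracy (Theorem 5).

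Section 2 presents the model and its conditioning. Section 3 develops the algorithm, Section 4 gives two applications, and Section 5 concludes. The Gaussian estimates are proved in the appendices.

## 2. Proposed recovery model

In this section, we state the threshold, reduce the problem to orthonormal columns, and study the Jacobian. We write $\|\cdot\|$ for the spectral norm.

### 2.1. Sensing model and the threshold.

Let $A_0=I_m$. Let $A_1,\dots,A_l$ be independent symmetric Gaussian matrices with

$$\langle A_i,M\rangle\sim\mathcal N(0,2\|M\|_F^2/m)\quad\text{for every symmetric }M.$$

We observe $B_i=X_*^TA_iX_*$ for $0\le i\le l$.

**Theorem 1.** *For every $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$ there is an integer $l_0$ with the following property. Let $m\ge l_0$, let $X_*\in\mathbb R^{m\times n}$ be any fixed matrix of rank $r\ge1$, and let*

$$l\ge\max\Big\{\frac{(2+\varepsilon)m}{r+1},\ l_0\Big\}.$$

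*Then, with probability at least $1-\delta$, for every $\xi\in(0,1)$ Algorithm 1 returns $\hat X$ with $\min_\pm\|\hat X\mp X_*\|_F\le\xi\|X_*\|$. It uses $\operatorname{poly}(m,n)\log(2/\xi)$ arithmetic operations and eigendecompositions of order at most $r$.*

**Theorem 2.** *(i) If $l+1<2m/(r+1)$, then for any symmetric $A_0,\dots,A_l$, almost every $X\in\mathbb R^{m\times r}$ lies on a manifold of positive dimension on which the data are constant. In the Gaussian model, this holds almost surely for each $X_*$ of rank $r$.*

*(ii) If $r\ge2$, $A_0=I_m$ and $l\le m-r$, then for any symmetric $A_1,\dots,A_l$ there are matrices $X\neq\pm X'$ with $r$ orthonormal columns and identical data.*

*Proof.* (i) The data map is polynomial, and its target has dimension $(l+1)r(r+1)/2<mr$. Its derivative attains its maximal rank on an open set of full measure, where the constant rank theorem applies. In the Gaussian model, Fubini's theorem gives one $X$ of rank $r$ for which the conclusion holds almost surely. Every $X_*$ equals $OXR$ with $O$ orthogonal and $R\in\mathbb R^{r\times n}$ of rank $r$, so rotation invariance gives the claim.

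(ii) Take a unit vector $u$ and orthonormal $v_2,\dots,v_r$ orthogonal to $u,A_1u,\dots,A_lu$. The two matrices $[\pm u,v_2,\dots,v_r]$ have the same data. ■

Part (ii) shows that, for $r\geq 2$, no argument that recovers all matrices simultaneously can prove Theorem 1.

### 2.2. Reduction and basic estimates.

Factor $B_0=R^TR$ with $R\in\mathbb R^{r\times n}$. Then $X=X_*R^\dagger$ has orthonormal columns, $X_*=XR$, and $X^TA_iX=(R^\dagger)^TB_iR^\dagger$ is known. From now on $B_i$ denotes $X^TA_iX$, and $i$ runs from $1$ to $l$.

Until the proof of Theorem 1, we consider an arbitrary sequence of problems with

$$X^TX=I_r,\qquad l\to\infty,\qquad 2+\varepsilon\le\theta^2:=\frac{l(r+1)}m\le3.\tag{3}$$

Thus $m\to\infty$, $r/m\to0$ and $1+\varepsilon/2\le lr/m\le3$. The abbreviation w.h.p. means with probability tending to one, and $o(\cdot)$ is understood in probability. The positive constants $c,C$ depend only on $\varepsilon$. By rotation invariance, we may take $X$ to be the first $r$ coordinate vectors when convenient.

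A tuple $G=(G_1,\dots,G_l)$ is identified with the matrix obtained by stacking its blocks vertically. For symmetric blocks, $\|G\|^2=\|\sum_iG_i^2\|$. Define

$$Q(Y)=(Y^TA_iY)_i,\qquad D(Y)=(Y^TA_i)_i\in\mathbb R^{lr\times m},$$

$$\mathcal T(G,Y)=\sum_iA_iYG_i,\qquad J(E)=(X^TA_iE+E^TA_iX)_i.$$

Then $B=Q(X)$, and $J$ is the derivative of $Q$ at $X$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *W.h.p., the following statements hold.*

*(a) $\max_i\|A_i\|\le3$, $\|\sum_iB_i^2-\theta^2I\|=o(1)$, and the singular values of $D(X)$ lie in $[c,C]$.*

*(b) For all $Y,Z\in\mathbb R^{m\times r}$ and all tuples $G$ of symmetric matrices,*

$$|\langle\mathcal T(G,Y),Z\rangle|\le C\sqrt r\,\|Z\|\min\{\|G\|_F\|Y\|,\ \|G\|\|Y\|_F\}.$$

*(c) For all $E\in\mathbb R^{m\times r}$, $\|Q(E)\|_F\le C\|E\|\|E\|_F$.*

**Lemma 2.** *Let $\mathcal M$ be the self-adjoint operator $Y\mapsto\mathcal T(B/\theta,Y)$. W.h.p. $\|\mathcal M\|\le5$, and its second largest eigenvalue is at most $2+o(1)$.*

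### 2.3. Conditioning of the linearized problem.

**Theorem 3.** *There is $c_0=c_0(\varepsilon)>0$ such that, w.h.p., $\|J(E)\|_F\ge c_0\|E\|_F$ for all $E\in\mathbb R^{m\times r}$.*

We adapt the division into compressible and incompressible vectors (Rudelson and Vershynin, 2008), with rank in place of sparsity. For low-rank $E$, we show that in a suitable basis the blocks $X^TA_iE$ carry less than half of their squared norm in the upper triangle. They therefore cannot be nearly antisymmetric.

*Proof.* Let $\gamma\in(0,\varepsilon/4)$ be a small constant, to be chosen below.

*Step 1: matrices of rank at most $\gamma r$.* This step is vacuous unless $\gamma r\ge1$. In that case

$$\varphi:=\frac m{lr}\le\frac{1+\gamma}{2+\varepsilon}\le\frac12-\frac\varepsilon{10}.$$

Put $\varphi'=1/2-\varepsilon/20$, and choose $\alpha=\alpha(\varepsilon)>0$ with $\sqrt\varphi+5\alpha\le\sqrt{\varphi'}$. Let $P$ be the orthogonal projection onto the range of $D(X)$ in $\mathbb R^l\otimes\mathbb R^r$. We claim that, w.h.p.,

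$$\|PW\|_F^2\le\varphi'k\tag{4}$$

for all $k\le\gamma r$ and all $W=(I_l\otimes V)W'$, where $V\in\mathbb R^{r\times k}$ and $W'\in\mathbb R^{lk\times k}$ have orthonormal columns.

We have $D(X)=[B,N]$, where $N$ has independent $\mathcal N(0,1/m)$ entries and is independent of $B$. Hence $P=P_0+P_1$, where $P_0$ projects onto the range of $B$. Given $B$, the projection $P_1$ is uniformly distributed among those of rank $m-r$ on the orthogonal complement.

Fix $W$. On the event $B^TB\succeq I$, which holds w.h.p., we have $\|P_0W\|_F\le\|B^TW\|_F$. Moreover,

$$\mathbb E\|B^TW\|_F^2=\frac{(r+1)k}m=o(k),\qquad\mathbb E\big[\|P_1W\|_F^2\,\big|\,B\big]\le\frac{m-r}{lr-r}\,k\le\varphi k.$$

Apply Gaussian concentration to the first norm and concentration on the rotation group (Meckes, 2019) to the second. Each exceeds its mean by $\alpha\sqrt k$ with probability at most $e^{-c\alpha^2km}$.

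The pairs $(V,W')$ have an $\alpha$-net in spectral norm of size at most $(3/\alpha)^{rk+lk^2}$, and $rk+lk^2\le(3\gamma+o(1))km$. Passing to the net changes $\|PW\|_F$ by at most $2\alpha\sqrt k$. For small $\gamma$, a union bound over the net and over $k$ proves (4).

Now let $\operatorname{rank}(E)\le\gamma r$, and take a singular value decomposition

$$H=D(X)E=\sum_bs_bu_bv_b^T,\qquad s_1\ge s_2\ge\cdots.$$

Complete the $v_b$ to an orthonormal basis of $\mathbb R^r$, and let $\Pi_k$ project onto $\mathbb R^l\otimes\operatorname{span}(v_1,\dots,v_k)$. For $k\le\operatorname{rank}(H)$, put $U_k=[u_1,\dots,u_k]$. Choose $W$ as in (4), with $V=[v_1,\dots,v_k]$, whose range contains that of $\Pi_kU_k$. Since $PU_k=U_k$,

$$\|\Pi_kU_k\|_F^2=\|W^TPU_k\|_F^2\le\varphi'k.$$

Set $h_{ab}=(v_a^TH_iv_b)_i\in\mathbb R^l$. Summation by parts gives

$$\sum_{a\le b}\|h_{ab}\|^2=\sum_bs_b^2\|\Pi_bu_b\|^2\le\sum_k(s_k^2-s_{k+1}^2)\|\Pi_kU_k\|_F^2\le\varphi'\|H\|_F^2.$$

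In this basis, $J(E)$ has entries $h_{ab}+h_{ba}$. Keeping only those with $a>b$ and using Lemma 1(a), we get

$$\|J(E)\|_F\ge\big(\sqrt{1-\varphi'}-\sqrt{\varphi'}\big)\|H\|_F\ge c\|E\|_F.$$

Since $\|J\|\le C$, the bound extends, with $c/2$, to all $E$ of unit Frobenius norm within a constant Frobenius distance $\rho\in(0,1)$ of the matrices of rank at most $\gamma r$.

*Step 2: two determinant bounds.* Let $\mathcal U$ consist of the matrices $E$ with $\|E\|_F\le2$ whose distance from rank at most $\gamma r$ is at least $\rho/2$. Fix $\zeta\in(0,\rho/3)$ and put $\tau=\zeta/\sqrt r$. Write $E_\parallel$ for the first $r$ rows of $E$ and $E_\perp$ for the others.

The blocks of $J(E)$ are independent. Each has covariance $\Sigma_E/m$, where for symmetric $G\in\mathbb R^{r\times r}$,

$$\langle G,\Sigma_EG\rangle=2\|EGX^T+XGE^T\|_F^2\ge4\|E_\perp G\|_F^2.$$

With $\Lambda(E)=\det(I+\Sigma_E/\tau^2)$, it follows that

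$$\mathbb E\exp\big(-m\|J(E)\|_F^2/(2\tau^2)\big)=\Lambda(E)^{-l/2}.\tag{5}$$

If $\sigma_1\ge\dots\ge\sigma_r$ are the singular values of $E_\perp$, the form $4\|E_\perp G\|_F^2$ has eigenvalues $2(\sigma_a^2+\sigma_b^2)$ for $a\le b$. Chebyshev's sum inequality yields

$$\Lambda(E)\ge\prod_a(1+\sigma_a^2/\tau^2)^{r-a+1}\ge\det(I+E_\perp^TE_\perp/\tau^2)^{(r+1)/2}.\tag{6}$$

For the second bound, take $E\in\mathcal U$. Let the columns of $V$ be its right singular vectors with indices greater than $\gamma r$. There are $d\ge r/2$ of them, and $\|EV\|^2\le4/(\gamma r)$ and $\|EV\|_F\ge\rho/2$.

Restrict the form $\Sigma_E$ to the matrices $VG'V^T$. Its largest eigenvalue is then at most $32/(\gamma r)$. The identity $m\,\mathbb E[A_1MA_1]=(\operatorname{tr}M)I+M^T$ shows that its trace is

$$2(d+1)\|EV\|_F^2+2\|V^TE_\parallel V\|_F^2+2(\operatorname{tr}V^TE_\parallel V)^2\ge r\rho^2/4.$$

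Its dimension is at most $r^2$. Therefore at least $c_1r^2$ eigenvalues are at least $\rho^2/(8r)$, where $c_1=\gamma\rho^2/256$. By interlacing,

$$\Lambda(E)\ge(\rho/3\zeta)^{2c_1r^2}\qquad(E\in\mathcal U).\tag{7}$$

*Step 3: a volume argument.* Let $\omega_k(s)$ denote the volume of a ball of radius $s$ in $\mathbb R^k$, and put $m'=m-r$. Integrating one column at a time, using $\det(M+ee^T)=\det(M)(1+e^TM^{-1}e)$, gives

$$\int_{\mathbb R^{m'\times r}}\det(I+F^TF)^{-(m+1)/2}dF=\prod_{a=0}^{r-1}\int_{\mathbb R^{m'}}(1+\|e\|^2)^{-(m+1-a)/2}de\le\omega_{m'}(1)^r.$$

Here $m+1-a\ge m'+2$, and the integral with exponent $-(m'+2)/2$ equals $\omega_{m'}(1)$. Also, $\omega_{m'}(\tau)^r\le\omega_{m'r}(\zeta)$ by inclusion.

Write $l=l_1+l_2$ with $l_1=2(m+1)/(r+1)$. Then $l_2\ge\varepsilon m/(4r)$ for large $m$. Consider

$$\mathcal I=\int_{\mathcal U}\exp\big(-m\|J(E)\|_F^2/(2\tau^2)\big)\,dE.$$

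In (5), apply (6) to $\Lambda^{-l_1/2}$ and (7) to $\Lambda^{-l_2/2}$. This gives

$$\mathbb E\,\mathcal I\le\omega_{r^2}(2)\,\omega_{m'r}(\zeta)\,(3\zeta/\rho)^{c_1\varepsilon mr/4}.$$

Suppose that $\|J\|\le C$ and that some $E$ of unit Frobenius norm, not covered by Step 1, has $\|J(E)\|_F\le\zeta$. Perturb $E_\parallel$ and $E_\perp$ by at most $\zeta$ each. The result stays in $\mathcal U$, and its image under $J$ has norm at most $C\zeta$. Hence

$$\mathcal I\ge e^{-Cmr}\,\omega_{r^2}(\zeta)\,\omega_{m'r}(\zeta).$$

By Markov's inequality, this has probability at most

$$e^{Cmr}(2/\zeta)^{r^2}(3\zeta/\rho)^{c_1\varepsilon mr/4}.$$

Since $r=o(m)$, the bound tends to zero for a sufficiently small constant $\zeta$. Together with Step 1, this proves the theorem. ■

## 3. Optimization algorithm

The algorithm has three stages. They give, in turn, accuracy in the normalized Frobenius norm, accuracy in the spectral norm, and linear convergence to $X$.

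### 3.1. Message passing.

Let $\operatorname{clip}$ be the Frobenius projection onto $\{Y:\|Y\|\le2\}$. It is computed from an eigendecomposition of $Y^TY$. Define

$$q_{-1}=q_0=1-\theta^{-2},\qquad q_{t+1}=\frac{\theta^2q_t}{1-q_t^2+\theta^2q_t},\qquad\nu_t=\frac{q_t}{\theta q_{t-1}}.$$

The threshold $\theta^2=2$ appears through the identity

$$\frac{q_{t+1}}{1-q_{t+1}}=\frac{\theta^2}{1+q_t}\cdot\frac{q_t}{1-q_t}.$$

It implies $1/2\le q_t<1$ and $1-q_t\le(2/\theta^2)^t$.

Apply $C\log m$ power iterations of $\mathcal M+5I$ to an independent Gaussian matrix. Scale the result to squared Frobenius norm $q_0r$ and clip it to obtain $Y_0$. Put $Y_{-1}=Y_0$ and $G_{-1}=B/\theta$, and iterate

$$\begin{aligned}G_t&=\theta^{-1}\big(B-Q(Y_t)\big)+2\theta^{-2}q_tG_{t-1},\\Y_{t+1}&=\operatorname{clip}\Big(\nu_{t+1}\big[\mathcal T(G_t,Y_t)+\theta q_tY_t-\nu_t(1-q_t^2)Y_{t-1}\big]\Big).\end{aligned}\tag{8}$$

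We compare (8) with a deterministic model of bounded dimension.

**Definition 1.** A *scheme* builds two orthonormal families, $e_0,e_1,\dots$ and $f_0,f_1,\dots$, starting from $e_0$ alone. Each step is of one of two kinds:

(i) Choose a symmetric unit tensor $p=\sum p_{jk}e_je_k^T$ in the existing vectors, orthogonal to all earlier $p$. Create a new vector of the second family, denoted by $\Phi p$.

(ii) Choose a unit tensor $w=\sum w_{aj}f_ae_j^T$ in the existing vectors, orthogonal to all earlier $w$. Create a new vector of the first family, denoted by $\Psi w$.

The first step is $f_0=\Phi(e_0e_0^T)$.

The maps $\Phi$ and $\Psi$ extend to linear isometries on the spans of the chosen tensors, and $\Psi^*e_0=0$. To evaluate either map at a new tensor, we perform a step with its normalized component orthogonal to the current domain, if that component is nonzero.

We write $U\approx V$ for $\|U-V\|_F=o(\sqrt r)$. The following lemma is proved in Appendix B.

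**Lemma 3.** *Consider a deterministic scheme with at most a fixed number $S$ of steps. There are random linear maps $y\mapsto[y]\in\mathbb R^{m\times r}$ and $g\mapsto[g]$, the latter into tuples of symmetric matrices, with $[e_0]=X$ and $[f_0]=B/\theta$. For deterministic vectors of norm at most two, they have the following properties.*

*(a) In spectral norm, $[y]^T[y']=\langle y,y'\rangle I+o(1)$ and $[g]^T[g']=\langle g,g'\rangle I+o(1)$.*

*(b) If $yy^T$ and $gy^T$ lie in the domains of $\Phi$ and $\Psi$, respectively, then*

$$Q([y])\approx\big[\theta\Phi(yy^T)+2(\Psi^*y)y\big],$$

$$\mathcal T([g],[y])\approx\big[\Psi(gy^T)+\theta(\Phi^*g)y+(\Psi^*y)^Tg\big].$$

*(c) $D([y])\approx D'$ for a matrix $D'$ satisfying $\|D'\|\le CS^3$ w.h.p.*

**Theorem 4.** *For every fixed $t$,*

$$\min_\pm\|Y_t\mp X\|_F^2/r=1-q_t+o(1).$$

*Proof.* Following an idea of Mondelli and Venkataramanan (2021), we approximate the spectral start by an auxiliary iteration that uses the unknown signal. Fix a large integer $K$. Create $e_{k+1}=\Psi(f_0e_k^T)$ for $0\le k\le K$, and put

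$$y_{-1}=q_0\sum_{k<K}\theta^{-k}e_k,\qquad y_0=q_0\sum_{k\le K}\theta^{-k}e_k,\qquad g_{-1}=f_0.$$

For $0\le s<t$, continue the scheme by

$$g_s=\Phi(e_0e_0^T-y_sy_s^T),\qquad y_{s+1}=q_{s+1}e_0+\nu_{s+1}\Psi(g_sy_s^T).$$

The second formula also holds for $s=-1$. The scheme has at most $S=K+2t+2$ steps. Below, $\kappa$ denotes a bound of the form $C_t\theta^{-K}$.

We have $\langle e_0,y_s\rangle=q_s$. Up to errors $\kappa$, we also have

$$\|y_s\|^2=q_s,\qquad\langle y_{s-1},y_s\rangle=q_{s-1},\qquad\|g_s\|^2=\langle g_{s-1},g_s\rangle=1-q_s^2.\tag{9}$$

For $s=0$, the first two relations are geometric sums. At each $s$, the relations for $g_s$ follow from those for the vectors $y$, because $\Phi$ is an isometry. The induction is completed by the identities

$$q_{s+1}^2+\nu_{s+1}^2(1-q_s^2)q_s=q_{s+1},\qquad q_sq_{s+1}+\nu_s\nu_{s+1}(1-q_s^2)q_{s-1}=q_s.$$

Next, Lemma 3(b) gives

$$\mathcal M[y_0]\approx[\theta y_0+\theta^{-1}y_{-1}+q_0\theta^{-K}e_{K+1}].$$

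Thus $[y_0]$ is an approximate eigenvector for the value $\theta+1/\theta>2.12$, with residual at most $(\kappa+o(1))\sqrt r$. By Lemma 2, it is within $(\kappa+o(1))\sqrt r$ of the leading eigenspace, and the leading eigenvalue is separated by a constant gap. The power iterations therefore find its eigenvector with relative error $o(1)$.

By Lemma 3(a), the matrices $[y_s]$ and $[g_s]$ have spectral norm at most two. Changing the sign of $Y_0$ changes the sign of every $Y_s$. We may therefore assume that

$$a_s=\|Y_s-[y_s]\|_F/\sqrt r,\qquad b_s=\|G_s-[g_s]\|_F/\sqrt r$$

satisfy $a_{-1},a_0\le\kappa+o(1)$ and $b_{-1}=0$.

Since $\Psi^*y_s=\nu_sg_{s-1}y_{s-1}^T$, Lemma 3(b) and (9) give, up to Frobenius errors $(\kappa+o(1))\sqrt r$,

$$\theta^{-1}(B-Q([y_s]))=[g_s-2\theta^{-2}q_sg_{s-1}],$$

$$\mathcal T([g_s],[y_s])=[\Psi(g_sy_s^T)+\theta q_se_0-\theta q_sy_s+\nu_s(1-q_s^2)y_{s-1}].$$

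Hence $[g_s]$ and $[y_s]$ satisfy (8), without clipping, up to errors of the same size.

It remains to propagate these errors. Let $E=Y_s-[y_s]$, so that $\|E\|\le4$. Then

$$\|Q(Y_s)-Q([y_s])\|_F\le2\|D([y_s])E\|_F+\|Q(E)\|_F.$$

Lemmas 3(c) and 1(c) yield

$$b_s\le CS^3a_s+b_{s-1}+\kappa+o(1).$$

Write $Y_{s+1}=\operatorname{clip}([y_{s+1}]+H)$ and $Z=Y_{s+1}-[y_{s+1}]$. The projection inequality gives $\|Z\|_F^2\le\langle H,Z\rangle$, and $\|Z\|\le4$. The nonlinear part of $H$ is a bounded multiple of

$$\mathcal T(G_s-[g_s],Y_s)+\mathcal T([g_s],E).$$

The two bounds in Lemma 1(b) therefore imply

$$a_{s+1}^2\le C(a_s+a_{s-1}+b_s+\kappa)+o(1).$$

Since $S$ is linear in $K$, induction gives $a_t\le e^{-c_tK}+o(1)$ for large $K$, with $c_t>0$. Finally, $\|y_t-e_0\|^2$ is within $\kappa$ of $1-q_t$. As $K$ is arbitrary, the theorem follows. ■

### 3.2. Held-out columns.

Theorem 4 allows a small fraction of the directions in $\mathbb R^r$ to be estimated badly. To correct them, we estimate each group of columns from a run of (8) that did not use that group. This is a form of cross-fitting (Chernozhukov *et al.*, 2018). Splitting the columns allows every run to use all the sensing matrices.

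Let $h=\lceil20/\varepsilon\rceil$, and fix $\lambda>0$ and an iteration count $t$. If $r<h$, put $Z=Y_t$. Otherwise, divide the columns into $h$ groups of nearly equal size. For each group, let $X_2$ denote its columns and $X_1$ the remaining ones. Run (8) on the data $(X_1^TA_iX_1)_i$, with the corresponding value of $\theta$, to obtain $Y$. Estimate $X_2$ by

$$(\hat D^T\hat D+\lambda I)^{-1}\hat D^T\,(X_1^TA_iX_2)_i,\qquad\hat D=D(Y).\tag{10}$$

Both steps use only submatrices of the observed $B_i$. Choose the sign of each run so that it has a positive inner product with the first run on their common columns. Assemble the estimates (10) into $Z\in\mathbb R^{m\times r}$.

**Theorem 5.** *For every $\eta>0$ there are $\lambda$ and $t$, depending only on $\eta$ and $\varepsilon$, such that $\min_\pm\|Z\mp X\|\le\eta$ w.h.p.*

*Proof.* For $r<h$, this follows directly from Theorem 4. Otherwise, each group has at most $\varepsilon r/10$ columns, so each subproblem satisfies (3) with $\varepsilon/2$. Choose $t$ so that every run has Frobenius error at most $\lambda\sqrt r$ w.h.p., up to sign. Any two runs share at least $0.9r$ columns, so the sign rule aligns them when $\lambda$ is small.

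The procedure commutes in distribution with rotations of $\mathbb R^m$. Its success probability is therefore unchanged if $X$ is drawn uniformly among matrices with orthonormal columns, independently of the $A_i$.

Consider one run, with its sign chosen so that $Y$ approximates $X_1$, and put $D=D(X_1)$. The error of (10) is $HX_2$, where

$$H=(\hat D^T\hat D+\lambda I)^{-1}\hat D^TD-I.$$

By Lemma 1(a), $\|H\|\le C/\sqrt\lambda$ and $\|\hat D-D\|_F^2\le9l\lambda^2r\le27\lambda^2m$. Mirsky's inequality then shows that all but $C\lambda^2m$ singular values of $\hat D$ exceed $c/2$. Writing

$$H=(\hat D^T\hat D+\lambda I)^{-1}\hat D^T(D-\hat D)-\lambda(\hat D^T\hat D+\lambda I)^{-1},$$

we obtain $\|H\|_F\le C\sqrt{\lambda m}$.

Condition on the $A_i$, on $X_1$ and on the random start of this run. Then $H$ is fixed, while $X_2$ has the law of $\Gamma(\Gamma^T\Gamma)^{-1/2}$. Here $\Gamma$ has independent standard Gaussian columns in the orthogonal complement of $X_1$.

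W.h.p. the smallest singular value of $\Gamma$ is at least $\sqrt m/2$. Chevet's inequality gives $\mathbb E\|H\Gamma\|\le\|H\|_F+\sqrt r\|H\|$. By Gaussian concentration and $r=o(m)$,

$$\|HX_2\|\le C\sqrt\lambda+o(1).$$

The assembled error is at most $\sqrt h$ times the largest of these errors. It is at most $\eta$ for small $\lambda$. ■

### 3.3. Projected gradient iteration.

Let $f(Y)=\frac14\|Q(Y)-B\|_F^2$ and $\mathcal C=\{Y:\|Y-Z\|\le\eta\}$. Starting from $Z$, iterate

$$Y^{k+1}=\operatorname{Proj}_{\mathcal C}\big(Y^k-(c_2/l)\nabla f(Y^k)\big).\tag{11}$$

The constants $\eta$ and $c_2$ depend only on $\varepsilon$ and are fixed in the proof below.

**Algorithm 1.** Rank constrained quadratic inverse problem.

1. Factor $B_0=R^TR$ and form $X^TA_iX$ as in Section 2.2.
2. Keep the first $r'=\min\{r,\lceil(2+\varepsilon)m/l_0\rceil\}$ columns $X'$ and the first $l'=\lceil(2+\varepsilon)m/(r'+1)\rceil$ Gaussian matrices.
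3. For this subproblem, compute $Z$ by (8) and (10).
4. Perform $Cl'\log(2m/\xi)$ iterations of (11) on the subproblem, obtaining $Y$.
5. Estimate any remaining columns $X''$ by $Y''=D(Y)^\dagger(X'^TA_iX'')_i$.
6. Return $\hat X=[Y,Y'']R$.

*Proof of Theorem 1.* The definitions give $l_0/2\le l'\le l$ and

$$2+\varepsilon\le l'(r'+1)/m\le2+\varepsilon+5/l_0.$$

Along any sequence with $l_0\to\infty$, the subproblems therefore satisfy (3). It suffices to prove success w.h.p. along every such sequence, since otherwise we could select one counterexample for each $l_0$. We drop the primes until Step 5.

By Theorem 3 and Lemma 1(c), we can fix $\eta\in(0,1/2)$ so that

$$\|Q(E)\|_F\le\tfrac14\|J(E)\|_F\quad\text{whenever }\|E\|\le2\eta.$$

By Theorem 5, we may assume $X\in\mathcal C$ after a change of sign. Every $Y\in\mathcal C$ then has the form $X+E$ with $\|E\|\le2\eta$. Since $Q(Y)-B=J(E)+Q(E)$,

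$$\langle\nabla f(Y),E\rangle=\tfrac12\langle J(E)+Q(E),\,J(E)+2Q(E)\rangle\ge\tfrac18c_0^2\|E\|_F^2,$$

$$\|\nabla f(Y)\|_F=\|D(Y)^T(Q(Y)-B)\|_F\le C\sqrt l\,\|E\|_F.$$

These form a regularity condition of the kind used by Candès *et al.* (2015). The projection is nonexpansive and fixes $X$, so for small $c_2$,

$$\|Y^{k+1}-X\|_F^2\le(1-c/l)\|Y^k-X\|_F^2.$$

In Step 5, the singular values of $D(X')$ are at least $c$, and $\|D(Y)-D(X')\|\le3\sqrt{l'}\|Y-X'\|$. Once the latter is below $c/2$,

$$\|Y''-X''\|_F\le C\sqrt{l'm}\,\|Y-X'\|.$$

The number of iterations in Step 4 thus gives $\|[Y,Y'']-[X',X'']\|_F\le\xi$. Since $\|R\|=\|X_*\|$, the error bound follows. Each iteration costs $O(l'm^2r')=O(m^3)$ operations and at most one eigendecomposition of order at most $r'$. ■

## 4. Applications

### 4.1. Factorized penalty model.

Suppose that $g_1$ and $g_2$ are nonnegative and vanish at zero. Then the objective of (2) is nonnegative, and it vanishes at $U=[X,0]$, $V=[R^T,0]$.

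**Corollary 1.** *Under the assumptions of Theorem 1, with probability at least $1-\delta$, Algorithm 1 approximates a global minimizer of (2) to any accuracy in polynomial time, for every $\mu\ge0$ and $d\ge r$.*

The choice of sensing matrices matters. The experiments of Zhang *et al.* (2025) use ten matrices $A_i=a_ia_i^T$ with $m\ge20$. There is then a vector $z\ne0$ orthogonal to every $a_i$. For each $v$ in the row space of $X_*$, the matrix $X_*+zv^T$ has the same data and rank at most $r$. Thus no optimization method could identify $X_*$ in that setting.

### 4.2. Locating a subspace from a bounded number of compressions.

If $X^TX=I$, then $X^TA_iX$ is the compression of $A_i$ to a hidden subspace, written in a hidden basis. The measurement $B_0$ is then known in advance. Theorems 1 and 2 give the following.

**Corollary 2.** *Let $0<\beta\le2/l_0(\varepsilon,\delta)$ and $r=\lfloor\beta m\rfloor$. For all large $m$, the subspace and its basis, up to one global sign, can be recovered in polynomial time from $\lceil(2+\varepsilon)/\beta\rceil$ Gaussian compressions with probability at least $1-\delta$. With at most $2/\beta-2$ compressions, there are almost surely infinitely many solutions.*

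## 5. Conclusion

For the rank constrained quadratic inverse problem with Gaussian sensing and a known Gram matrix, we have shown that polynomial-time recovery is possible at the asymptotic counting bound $2m/(r+1)$. A larger rank reduces the number of sensing matrices needed, down to a constant. The results are theoretical, concern exact data, and do not give a practical value of $l_0$. It remains to find the algorithmic threshold for each small fixed $l$ and to remove the measurement $A_0=I$ for arbitrarily ill-conditioned matrices.

## Appendix A

### Gaussian estimates

We use the standard concentration, comparison and singular value inequalities for Gaussian matrices (Vershynin, 2018), together with the following net bound.

Suppose that a centered Gaussian bilinear or trilinear form has variance at most $v$ on a product of unit balls of normed spaces of total dimension $d$. Then its supremum there is at most $C\sqrt{vd}$ with probability at least $1-e^{-d}$. Indeed, a product of $1/6$-nets has at most $13^d$ points and captures at least half of the supremum.

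*Proof of Lemma 1.* (a) Each $\|A_i\|$ exceeds three with probability at most $2e^{-cm}$, and $l\le3m/2$.

For a unit vector $u$, the quantity $\sum_i\|B_iu\|^2$ has mean $\theta^2$. It is a sum of $lr$ independent squared Gaussians with variances at most $2/m$. Bernstein's inequality and a net of size $9^r$ give the second assertion.

Write $D(X)=[B,N]$ as in Section 2.3. W.h.p. $\|N\|\le C$. The projection of $N$ onto the orthogonal complement of the range of $B$ is an $(lr-r)\times(m-r)$ Gaussian matrix. Its smallest singular value is at least $\sqrt{1+\varepsilon/2}-1-o(1)$. Hence $\|Bu+Nv\|\ge\max\{c\|v\|,\|u\|-C\|v\|\}$, which proves the third assertion.

(b) For $k\le r$, apply the net bound to $\sum_i\langle H_i,Y^TA_iZ\rangle$, where $Y,Z\in\mathbb R^{m\times k}$ and $\|H\|_F,\|Y\|,\|Z\|\le1$. Here $v=2/m$ and $2mk\le d\le5mk$. Thus, w.h.p. and simultaneously for all $k\le r$,

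$$\sum_i\|Y^TA_iZ\|_F^2\le Ck\|Y\|^2\|Z\|^2.\tag{A1}$$

The case $k=r$ gives the first bound. For the second, apply the net bound to $\langle\mathcal T(G,Y),Z\rangle$ on $\|G\|,\|Y\|_F,\|Z\|\le1$. Its variance is at most $(2/m)\sum_i\|YG_i\|_F^2\le2/m$, and the dimension is at most $5mr$.

(c) Write $E=\sum_as_au_av_a^T$ with decreasing singular values, and put $x_{ab}=\sum_i(u_a^TA_iu_b)^2$. By (A1),

$$\|Q(E)\|_F^2=\sum_{a,b}s_a^2s_b^2x_{ab}\le s_1^2\sum_k(s_k^2-s_{k+1}^2)\sum_{a,b\le k}x_{ab}\le Cs_1^2\|E\|_F^2.\quad■$$

*Proof of Lemma 2.* We use the moment comparison method of Haagerup and Thorbjørnsen (1999) and Pisier (2014). It rests on the inequality of Buchholz (2001): for symmetric $G_i$ and any pairing of $2k$ positions,

$$\Big|\sum\operatorname{tr}(G_{i_1}\cdots G_{i_{2k}})\Big|\le\operatorname{tr}\Big(\sum_iG_i^2\Big)^k,$$

where the sum is over indices that agree on each pair.

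Let $W_i$ be independent copies of a principal block of $A_1$. Let $\Xi$ be nonnegative and diagonal, and let the $r\times r$ matrices $G_i$ satisfy $\|G\|\le\sigma$. Then

$$\mathbb E\operatorname{tr}\Big(\sum_iW_i\otimes G_i+\Xi\otimes I_r\Big)^{2p}\le r\,\mathbb E\operatorname{tr}(\sigma W_1+\Xi)^{2p}.\tag{A2}$$

To see this, expand both sides into words and apply Wick's formula. For each word and pairing, the factor involving $W$ and $\Xi$ is the same on both sides and is nonnegative. If the word has $2k$ random letters, the factor involving $G$ is at most $r\sigma^{2k}$.

Let $\tilde B$ be an independent copy of $B$. We have $(\mathbb E\|\tilde B_1\|^{2r})^{1/2r}\le C\sqrt{r/m}$ and $\mathbb E\|B\|\le C$. Thus (A2), applied conditionally on $B$ with $p=r$ and $\Xi=0$, gives

$$\mathbb E\Big\|\sum_i\tilde B_i\otimes B_i\Big\|\le C\sqrt{r/m}.$$

The matrices $U_i=(B_i+\tilde B_i)/\sqrt2$ and $V_i=(B_i-\tilde B_i)/\sqrt2$ are independent copies of $B_i$, and

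$$B_i\otimes B_i-\tilde B_i\otimes\tilde B_i=U_i\otimes V_i+V_i\otimes U_i.$$

By Jensen's inequality, $\sum_iB_i\otimes B_i$ is therefore within $o(1)$ of its mean. That mean is the operator $K\mapsto(l/m)((\operatorname{tr}K)I+K^T)$.

Put $\tilde A_i=A_i+X(\tilde B_i-B_i)X^T$. This tuple has the law of $(A_i)_i$ and is independent of $B$. With $\tilde{\mathcal M}=\sum_i\tilde A_i\otimes B_i/\theta$, we obtain, up to an operator of norm $o(1)$,

$$\mathcal MY=\tilde{\mathcal M}Y+\frac\theta{r+1}\big(\langle X,Y\rangle X+XY^TX\big).\tag{A3}$$

Let $\Pi=XX^T\otimes I_r$. The map $Y\mapsto XY^TX$ lies between $-\Pi$ and $\Pi$, and $\theta/(r+1)<1$. Hence $\mathcal M$ is bounded above by $\tilde{\mathcal M}+\Pi+o(1)I$ plus an operator of rank one.

For $z\sim\mathcal N(0,I_m/m)$, the Sudakov–Fernique inequality gives

$$\mathbb E\lambda_{\max}(A_1+XX^T)\le\mathbb E\max_{\|u\|=1}\big(2\langle z,u\rangle+\|X^Tu\|^2\big)\le\mathbb E\big(1+\|z\|^2+2\|X^Tz\|\big)=2+o(1).$$

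The smallest eigenvalue is at least $-\|A_1\|$. For $p=\lceil\sqrt m\rceil$, Gaussian concentration thus yields $(\mathbb E\|A_1+XX^T\|^{2p})^{1/2p}\le2+o(1)$.

Apply (A2) conditionally on $B$, with $\Xi=XX^T$ and $\sigma=1+o(1)$. Since $(rm)^{1/2p}\to1$, Markov's inequality gives $\|\tilde{\mathcal M}+\Pi\|\le2+o(1)$. Interlacing proves the eigenvalue bound. Finally, (A3) gives $\|\mathcal M\|\le3+\theta+o(1)\le5$. ■

## Appendix B

### Proof of Lemma 3

The proof uses Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011). We regard $A=(A_i)_i$ as a Gaussian vector with covariance $(2/m)I$ in the space of tuples of symmetric matrices.

*Construction.* We define $E_j=[e_j]$ and $F_a=[f_a]$ in the order of the scheme, starting with $E_0=X$. To a step with tensor $p$ or $w$, associate the linear map

$$L_pA=\Big(\sum_{j,k}p_{jk}E_j^TA_iE_k\Big)_i,\qquad L_wA=\sqrt2\sum_iA_iN_i,\qquad N_i=\sum_{a,j}w_{aj}E_jF_{a,i}.$$

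The adjoints are

$$(L_p^*G)_i=\sum_{j,k}p_{jk}E_jG_iE_k^T,\qquad(L_w^*H)_i=(HN_i^T+N_iH^T)/\sqrt2.$$

Let $L_s$ be the map of step $s$. Starting with $P_0=0$, take a polar decomposition

$$L_s(I-P_{s-1})=R_s\tilde L_s,\qquad R_s\succeq0,\qquad\tilde L_s\tilde L_s^*=I,\qquad\tilde L_sP_{s-1}=0,$$

and put $P_s=P_{s-1}+\tilde L_s^*\tilde L_s$. If $R_s$ is singular, complete $\tilde L_s$ measurably. This is possible because the total number of rows is $O(mr)=o(lm^2)$.

Set $\chi_s=\tilde L_sA$. Define the new object by $\chi_s=\theta F_a$ or $\chi_s=\sqrt2E_j$, according to the kind of step. The first step gives $F_0=B/\theta$.

Each $\tilde L_s$ depends only on $\chi_1,\dots,\chi_{s-1}$. Given these, $(I-P_{s-1})A$ is centered Gaussian with covariance $(2/m)(I-P_{s-1})$. By induction, the $\chi_s$ are independent Gaussian vectors with covariance $(2/m)I$. Thus the $E_j$, $j\ge1$, have independent $\mathcal N(0,1/m)$ entries, and the $F_a$ are independent copies of $B/\theta$. Bernstein's inequality and nets of size $e^{O(r)}$ give (a), since $r=o(m)$.

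*Proof of (b).* Write $\simeq$ for equality of operators up to Hilbert–Schmidt norm $o(\sqrt{mr})$. By (a), $\|L_s\|^2\le2+o(1)$ and $L_pL_{p'}^*\simeq\langle p,p'\rangle I$. Also,

$$L_wL_{w'}^*H=H\sum_iN_i'^TN_i+\sum_iN_i'H^TN_i.$$

The first term equals $\langle w,w'\rangle H$ up to an operator of norm $o(1)$. The second depends on $H$ only through the matrices $E_j^TH$, and so does $L_pL_w^*H$. These two operators have bounded norm and rank $O(r^2)=o(mr)$. Therefore $L_sL_s^*\simeq I$ and $L_sL_u^*\simeq0$ for $s\ne u$.

Suppose that $\tilde L_u\simeq L_u$ for all $u<s$. Then $L_sP_{s-1}\simeq0$, so $R_s^2\simeq I$. It follows that $R_s\simeq I$ and $\tilde L_s\simeq L_s$. This holds for every $s$ by induction.

Since $\chi_s$ is independent of the earlier steps, $(\tilde L_s-L_s)^*\chi_s$ has conditional mean square $(2/m)\|\tilde L_s-L_s\|_{HS}^2=o(r)$. If $P$ is the final projection, then

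$$PA=\sum_s\tilde L_s^*\chi_s\approx\hat A:=\sum_sL_s^*\chi_s.$$

Explicitly,

$$\hat A_i=\theta\sum_{a,j,k}(\Phi^*f_a)_{jk}E_jF_{a,i}E_k^T+\sum_{a,j,k}(\Psi^*e_k)_{aj}\big(E_kF_{a,i}E_j^T+E_jF_{a,i}E_k^T\big).$$

Under the assumptions of (b), $Q([y])$ and $\mathcal T([g],[y])$ are linear combinations of the $L_sA$ with bounded coefficients. Since $L_s=L_sP$, we may replace $A$ by $\hat A$ in both, at a cost $o(\sqrt r)$. Substituting the last formula and using (a) gives the two stated expressions.

*Proof of (c).* Let $A'$ be an independent copy of $A$, and put $\tilde A=(I-P)A+PA'$. Then $\tilde A$ has the law of $A$ and is independent of all the $\chi_s$. Since $P\simeq\sum_sL_s^*L_s$,

$$A=\tilde A+PA-P\tilde A\approx\tilde A+\sum_sL_s^*(\chi_s-L_s\tilde A).$$

Apply the bilinear net bound of Appendix A, with variance $O(1/m)$ and dimension of order $m$. It shows that $\chi_s$, $L_s\tilde A$ and $([y]^T\tilde A_i)_i$ all have spectral norm at most $C$ w.h.p.

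By the formulas for the adjoints, the last sum consists of $O(S^3)$ tuples of the form $(UG_iV^T)_i$, with $\|U\|,\|G\|,\|V\|\le C$. Each contributes to $D([y])$ a matrix of spectral norm at most $\|[y]\|\|U\|\|G\|\|V\|\le C$. This proves (c). ■
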